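# Control of Active Brownian Particles: All exact protocols in a harmonic trap

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Active Brownian Particle in an isotropic harmonic trap can be driven through the trap stiffness and the self-propulsion speed. In two dimensions, Baldovin, Guéry-Odelin and Trizac found a family of protocols that join steady states of equal stiffness in finite time. We prove that this family is complete, in every dimension $d\ge2$. Among all open-loop protocols with integrable stiffness and integrable non-negative speed, no other one takes the joint law of position and orientation from a steady state to a steady state of nonzero speed. Such a target cannot be reached if its stiffness differs from the initial one, nor approached arbitrarily well in bounded time. When the stiffness is confined between two positive bounds, the known bang-bang protocol is globally time-optimal. The proof shows that an active steady state determines the memory kernel that produced it.

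*Introduction —* The speed of synthetic swimmers can be set by light [1], and their confinement by acoustic traps [2]. One may therefore try to move an active system from one steady state to another in a prescribed time, without waiting for relaxation. Such swift state-to-state transformations (SST) are well developed for passive systems [3]. For active ones the difficulty is that a non-Gaussian distribution has to be matched with only two functions of time.

Baldovin, Guéry-Odelin and Trizac (BGT) achieved this for a two-dimensional Active Brownian Particle (ABP) in a harmonic trap [4]. By deforming the stationary solution of Ref. [5], they obtained exact protocols between states of equal stiffness, and found the fastest one within their ansatz. They left open whether this protocol is globally optimal, whether different stiffnesses can be connected, and what happens in three dimensions.

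Frim and DeWeese then found the same family for run-and-tumble particles on a line, and also asked whether it contains the true optimum [6]. Casert and Whitelam trained neural-network protocols, outside the family, that reach the BGT target about three times faster within sampling accuracy [7]. More recent studies address slow protocols for run-and-tumble particles [8], control through the self-propulsion [9], and minimal-work driving [10,11]. To our knowledge, the set of exact protocols has not been determined.

This Letter determines that set and answers the three questions of BGT. No ansatz, smoothness or smallness is assumed for the controls. The main step is a uniqueness theorem for an inverse problem, proved in the Supplemental Material (SM).

*Model —* In the dimensionless variables of Ref. [4], the position $\mathbf r\in\mathbb R^d$, $d\ge2$, obeys

$$
\dot{\mathbf r}=\lambda(t)\,\mathbf e(t)-\kappa(t)\,\mathbf r+\sqrt2\,\boldsymbol\xi(t). \tag{1}
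$$

Here $\boldsymbol\xi$ is white noise. The orientation $\mathbf e$ is an independent stationary Brownian motion on the unit sphere, generated by the spherical Laplacian. In terms of the stiffness $k$, speed $u_0$, mobility $\mu$ and diffusivities $D_t,D_\theta$, one has $\kappa=\mu k/D_\theta$ and $\lambda=u_0/\sqrt{D_\theta D_t}$. For constant $\kappa>0$ and $\lambda\ge0$, let $\pi(\kappa,\lambda)$ be the stationary joint law of $(\mathbf r,\mathbf e)$.

A *protocol* is a pair of deterministic integrable functions on $[0,t_f]$, with $\kappa(t)$ of either sign and $\lambda(t)\ge0$. It is *exact* if it takes $\pi(\kappa_i,\lambda_i)$ at time $0$ to $\pi(\kappa_f,\lambda_f)$ at time $t_f$. We assume throughout that

$$
\kappa_i>0,\qquad \kappa_f>0,\qquad \lambda_i\ge0,\qquad \lambda_f>0 .
$$

Extend the controls to $t<0$ by their initial values, and set $K(t)=\int_0^t\kappa$. By reversibility, $\mathbf n_s=\mathbf e(t_f-s)$ is again a stationary spherical Brownian motion. The usual integration of the linear equation (1) gives

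$$
\mathbf r(t_f)=\sqrt{v(t_f)}\,\mathbf Z+\mathbf X_f,\qquad \mathbf X_f=\int_{[0,\infty)}\mathbf n_s\,f(ds), \tag{2}
$$

where $\mathbf Z$ is a standard Gaussian vector independent of $\mathbf n$, and

$$
f(ds)=\lambda(t_f-s)\,e^{K(t_f-s)-K(t_f)}\,ds,\qquad \dot v=2-2\kappa v,\qquad v(0)=1/\kappa_i. \tag{3}
$$

We call $f$ the memory kernel. The steady state $\pi(\kappa,\lambda)$ has $v=1/\kappa$ and $f(ds)=\lambda e^{-\kappa s}ds$.

*Swift state-to-state transformations —* Reproducing the variance and the kernel of the target is enough for an SST. It turns out to be necessary as well.

**Theorem 1.** *Let $d\ge2$, $v\ge0$ and $\kappa,\lambda>0$, and let $f$ be a finite non-negative measure on $[0,\infty)$. If $(\sqrt v\,\mathbf Z+\mathbf X_f,\mathbf n_0)$ has law $\pi(\kappa,\lambda)$, then $v=1/\kappa$ and $f(ds)=\lambda e^{-\kappa s}ds$.*

The proof occupies Secs. I–VI of the SM. It yields the following classification.

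**Theorem 2.** *A protocol is exact if and only if $\kappa_i=\kappa_f\equiv\kappa_0$, $\lambda_i>0$ and, almost everywhere,*

$$
\kappa(t)=\frac{\dot\alpha(t)}{2\alpha(t)}+\kappa_0\alpha(t),\qquad \lambda(t)=\lambda_i\,e^{\kappa_0t-K(t)}, \tag{4}
$$

*for a positive absolutely continuous function $\alpha$ such that*

$$
\alpha(0)=\alpha(t_f)=1,\qquad \kappa_0\int_0^{t_f}(1-\alpha)\,dt=\ln\frac{\lambda_f}{\lambda_i}. \tag{5}
$$

*Proof.* By Theorem 1, exactness is equivalent to $v(t_f)=1/\kappa_f$ together with

$$
\lambda(t)\,e^{K(t)-K(t_f)}=\lambda_f\,e^{-\kappa_f(t_f-t)}\qquad\text{for a.e. }t<t_f .
$$

For $t<0$ the left side is $\lambda_ie^{\kappa_it-K(t_f)}$. On that range the identity says that $\kappa_i=\kappa_f$ and $\lambda_f=\lambda_ie^{\kappa_0t_f-K(t_f)}$. For $t>0$ it then becomes the second equation in (4).

Now put $\alpha=1/(\kappa_0v)$. The equation for $v$ becomes the first equation in (4), and the end values of $v$ become $\alpha(0)=\alpha(t_f)=1$. With these end values $K(t_f)=\kappa_0\int_0^{t_f}\alpha$, so the condition on $\lambda_f$ is the last one in (5). ∎

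For $d=2$, the "if" part is the main result of BGT. The proof of that part works for any stationary bounded orientation process independent of the thermal noise, which explains the coincidence noticed in Ref. [6]. The "only if" part is the new content. It implies that optimizing any cost over the BGT family is the same as optimizing it over all exact protocols.

*Reachable states —* The integral of $\alpha$ can be any positive number. Hence the target is reachable in time $t_f$ precisely when

$$
\kappa_f=\kappa_i\qquad\text{and}\qquad \lambda_f<\lambda_i\,e^{\kappa_it_f}. \tag{6}
$$

The stiffness of an active steady state can thus never be changed exactly in finite time, however weak the activity. A passive particle, by contrast, admits such transformations [3]. Equation (6) also limits the growth rate of the activity, even if arbitrarily strong or repulsive traps are available.

Control of the diffusivities does not remove the first obstruction. Let $D_t$ and $D_\theta$ be positive integrable functions of the physical time $\tau$, and use the clock $t=\int D_\theta\,d\tau$. Equation (2) still holds, with another variance and with a kernel whose tail is proportional to $e^{-\kappa_is}$. By Theorem 1, the ratio $\mu k/D_\theta$ must be the same in the two end states.

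*Minimal time —* Let $\kappa_i=\kappa_f=\kappa_0$, $\lambda_i>0$ and $\lambda_f\ne\lambda_i$, and impose

$$
\kappa_-\le\kappa(t)\le\kappa_+,\qquad 0<\kappa_-<\kappa_0<\kappa_+ . \tag{7}
$$

Set $(\kappa_1,\kappa_2)=(\kappa_-,\kappa_+)$ if $\lambda_f>\lambda_i$, and $(\kappa_+,\kappa_-)$ otherwise. Define

$$
v_1(t)=\frac1{\kappa_1}+\Big(\frac1{\kappa_0}-\frac1{\kappa_1}\Big)e^{-2\kappa_1t},\qquad
v_2(t)=\frac1{\kappa_2}+\Big(\frac1{\kappa_0}-\frac1{\kappa_2}\Big)e^{2\kappa_2t}.
$$

**Theorem 3.** *Among all exact protocols obeying (7), the shortest duration is $t_{\min}=t_1+t_2$, where $t_1,t_2>0$ solve*

$$
v_1(t_1)=v_2(t_2),\qquad (\kappa_0-\kappa_1)t_1+(\kappa_0-\kappa_2)t_2=\ln(\lambda_f/\lambda_i). \tag{8}
$$

*The minimizer is unique up to null sets. It holds $\kappa=\kappa_1$ for a time $t_1$ and then $\kappa=\kappa_2$ for a time $t_2$, with $\lambda$ given by (4).*

*Proof.* By Theorem 2, the comparison argument of BGT applies to every exact protocol. Suppose $\lambda_f>\lambda_i$. Comparing the equation for $v$ with its extreme cases, from both ends of the interval, gives $v(t)\le\bar v(t)\equiv\min\{v_1(t),v_2(t_f-t)\}$. By (5),

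$$
\ln\frac{\lambda_f}{\lambda_i}=\int_0^{t_f}\Big(\kappa_0-\frac1v\Big)dt\le\int_0^{t_f}\Big(\kappa_0-\frac1{\bar v}\Big)dt .
$$

The right side is continuous in $t_f$ and increases strictly from $0$ to $\infty$. At the smallest allowed $t_f$ the inequality forces $v=\bar v$. This is the stated protocol, which is exact and satisfies (8). For $\lambda_f<\lambda_i$, replace the minimum by a maximum and reverse the inequalities. ∎

These restrictions persist when one only asks for an error that tends to zero (Sec. VII of the SM).

**Theorem 4.** *Consider a sequence of protocols starting from $\pi(\kappa_i,\lambda_i)$, whose durations tend to $T<\infty$ and whose final laws converge weakly to $\pi(\kappa_f,\lambda_f)$. Then $\kappa_f=\kappa_i$ and $\lambda_f\le\lambda_ie^{\kappa_iT}$; no uniform bound on the controls is needed for this. If moreover $\lambda_f\ne\lambda_i$ and all the protocols obey (7), then $T\ge t_{\min}$.*

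The example of Refs. [4,7] has $\kappa_0=4$, $\kappa_-=1$, $\kappa_+=7$, $\lambda_i=2.5$ and $\lambda_f=5$. Equation (8) gives $t_{\min}\simeq0.444$. The largest speed along the minimizer is about $6.9$, so the experimental bound $\lambda\le11$ is respected.

The learned protocol of Ref. [7], of duration $0.16$, is therefore not exact. By Theorem 4, all protocols of that duration obeying (7) stay a fixed positive distance from the target, in any metric for weak convergence. The theorem does not quantify this distance, which can lie below the resolution of a simulation.

*Conclusions —* For an ABP in a harmonic trap, the BGT protocols are the only exact open-loop transformations from a steady state to an active steady state, in any dimension $d\ge2$. Their bang-bang solution is the global optimum under (7), and states of different stiffness cannot be joined.

The results concern the joint law of position and orientation, and the proof uses $\lambda\ge0$. They do not cover feedback, interactions, reversal of the propulsion, or matching only the positional density at the final instant. Another remaining question is how the best achievable error decreases with the duration.

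---

# Supplemental Material

**Outline.** Section I introduces a generating function and locates its zeros. Section II derives an equation for its logarithmic derivative on a short time scale $h$. Section III shows that the deviation from the stationary solution is small on a window of length $O(h)$. Sections IV and V show that a small deviation must be exponentially small. Section VI iterates this over the scales $h,h/2,\dots$ and proves Theorem 1. Section VII proves Theorem 4.

## I. Generating function and its zeros

Assume the hypothesis of Theorem 1. Let $g(ds)=\lambda e^{-\kappa s}ds$, and write $|f|$ for the mass of $f$. Since $|\mathbf X_f|\le|f|$,

$$
\ln\mathbb E\,e^{\mathbf k\cdot(\sqrt v\,\mathbf Z+\mathbf X_f)}=\tfrac12v|\mathbf k|^2+O(|\mathbf k|).
$$

The same holds for $(1/\kappa,g)$, so $v=1/\kappa$. Dividing the joint characteristic functions by the Gaussian factor shows that $(\mathbf X_f,\mathbf n_0)$ and $(\mathbf X_g,\mathbf n_0)$ have the same law. Multiplying both kernels by a constant, we may take $\lambda=2$.

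With $\mathbf a=(c,\sqrt{1-c^2},0,\dots,0)$, define

$$
u(s,c,z)=\mathbb E\Big[\exp\Big(z\int_{[s,\infty)}\mathbf a\cdot\mathbf n_t\,f(dt)\Big)\,\Big|\,\mathbf n_s=(1,0,\dots,0)\Big].
$$

Odd powers of $\sqrt{1-c^2}$ drop out by reflection symmetry. Thus $u$ is entire in $(c,z)$, and its $z^j$ coefficient is a polynomial in $c$ of degree at most $j$. It is left-continuous in $s$. If $u_g$ denotes the same function for $g$, rotation invariance gives

$$
u(0,\cdot,\cdot)=u_g(0,\cdot,\cdot). \tag{S1}
$$

From now on we use only (S1).

For $c\in[-1,1]$, the process $\mathbf a\cdot\mathbf n_t$ is a diffusion started at $c$, with generator $\mathcal L=(1-c^2)\partial_c^2-(d-1)c\,\partial_c$. On intervals where $f$ has a continuous density, the Feynman–Kac formula gives

$$
\partial_su+\mathcal Lu+zc\,f(s)\,u=0, \tag{S2}
$$

and this extends to complex $c$ by analyticity.

We need a zero-free region of Lee–Yang type. Results of this kind are known for vector spins [12–14]; we give a direct proof of the form used here.

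**Lemma 1.** *If $\operatorname{Re}c>0$ and $\operatorname{Re}z>0$, then $u\neq0$ and $\operatorname{Re}(\partial_cu/u)\ge0$.*

*Proof.* Let $\mathcal H$ be the set of polynomials with no zero in $\operatorname{Re}c>0$. Take $p\in\mathcal H$ of degree $n\ge1$, with zeros $c_j$. On that half-plane, $p'/p=\sum_j(c-c_j)^{-1}$ has positive real part. Hence $p\pm i\epsilon p'$ and $p+\epsilon cp'$ belong to $\mathcal H$ for $\epsilon>0$. So does $p-\epsilon cp'$ for $0<\epsilon<1/n$, because

$$
\frac c\epsilon\,\frac{p-\epsilon cp'}{p}=\Big(\frac1\epsilon-n\Big)c+\sum_{c_j\ne0}\Big(\frac1c-\frac1{c_j}\Big)^{-1}
$$

has positive real part.

Put $\Theta=c\,\partial_c$, so that $\mathcal L=\partial_c^2-\Theta^2-(d-2)\Theta$. On polynomials of degree at most $n$, the operator

$$
(1+i\epsilon\partial_c)(1-i\epsilon\partial_c)(1+\epsilon\Theta)(1-\epsilon\Theta)\big(1-(d-2)\epsilon^2\Theta\big)=1+\epsilon^2\mathcal L+O(\epsilon^4)
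$$

preserves $\mathcal H$ for small $\epsilon$. Its $N$th power, with $\epsilon^2=t/N$, tends to the invertible operator $e^{t\mathcal L}$. By Hurwitz's theorem, $e^{t\mathcal L}$ preserves $\mathcal H$ for $t\ge0$.

Let $w_j=f[s+j/N,\,s+(j+1)/N)$. Replace the exponential in the definition of $u$ by

$$
\prod_{0\le j<N^2}\big(1+zw_j\,\mathbf a\cdot\mathbf n_{s+j/N}/N\big)^N .
$$

By the Markov property, the resulting polynomial is obtained from $1$ by multiplying by the factors $(1+zw_jc/N)^N$ and applying $e^{\mathcal L/N}$ in between. It lies in $\mathcal H$ when $\operatorname{Re}z>0$.

These polynomials converge to $u$ locally uniformly, by dominated convergence. Since $u(s,1,1)>0$, Hurwitz's theorem on the product of the two half-planes gives $u\ne0$. The inequality passes to the limit. ∎

## II. Rescaled evolution equation

Let $G=\partial_cu/u$ and $\mathcal U=\{(x,\omega):\operatorname{Re}x<\tfrac12,\ |\arg\omega|<\tfrac\pi4\}$. For $0<h\le1$ and $\sigma\ge0$, define on $\mathcal U$

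$$
P_h(\sigma,x,\omega)=h\,G\big(s,\,1-2x,\,h^{-2}\omega^2e^{\kappa s}\big),\qquad s=h\sigma/4 .
$$

This function is holomorphic, has non-negative real part, and is real at real points. The domain $\mathcal U$ is biholomorphic to a bidisc. The Schwarz lemma therefore gives, for compact $Q\subset\mathcal U$ and real $\omega_0>0$,

$$
\sup_Q|P_h(\sigma)|\le C(Q,\omega_0)\,P_h(\sigma,0,\omega_0). \tag{S3}
$$

Introduce the measures

$$
m(ds)=\tfrac12e^{\kappa s}f(ds),\qquad m_h[0,\sigma)=\tfrac4h\,m[0,h\sigma/4).
$$

Our aim is to show that $m$ is Lebesgue measure. Let $\mathcal I\phi=x^{-1}\int_0^x\phi\,dx'$, so that $\mathcal Ix^j=x^j/(j+1)$. We claim that

$$
\partial_\sigma\mathcal IP_h=\tfrac12(1-x)P_h^2+h\mathcal DP_h-\tfrac12\omega^2m_h, \tag{S4}
$$

where

$$
\mathcal D\phi=\frac\kappa8\,\omega\partial_\omega\mathcal I\phi-\frac{1-x}4\,\partial_x\phi-\frac{d-1}8\,\frac{(1-2x)\phi-\phi|_{x=0}}{x}.
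$$

Equations containing $m_h$ are understood after integration over $[0,\sigma)$.

For smooth $f$, Eq. (S2) with $c=1-2x$ gives

$$
\partial_sG=\partial_x\Big[2x(1-x)G^2-x(1-x)\partial_xG-\tfrac{d-1}2(1-2x)G\Big]-zf .
$$

The chain rule, followed by $\mathcal I$, yields (S4).

For general $f$, convolve with smooth probability densities supported in $(0,1/N)$. Then $u(s)$ and $m[0,s)$ converge for every $s$. The corresponding functions $P_h$ are bounded on compact sets, uniformly in $N$ and in bounded $\sigma$. This follows from (S3), since $u(s,1,z)\ge e^{-z|f|}$ for $z>0$ and $\partial_cu$ is locally bounded. Dominated convergence now gives (S4).

For the kernel $g$ one has $u_g(s,c,z)=u_g(0,c,ze^{-\kappa s})$. The associated function $P_h^*$ is thus independent of $\sigma$, and

$$
(1-x)(P_h^*)^2+2h\mathcal DP_h^*=\omega^2 .
$$

By (S3) and Cauchy's estimates, $p=P^*_h(0,1)$ satisfies $p^2\le1+Chp$. Hence the $P_h^*$ form a normal family, and the equation identifies the limit:

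$$
P_h^*\to\omega(1-x)^{-1/2}\quad\text{locally uniformly on }\mathcal U\text{ as }h\to0. \tag{S5}
$$

The deviation $q_h=P_h-P_h^*$ vanishes at $\sigma=0$ by (S1). It satisfies

$$
\partial_\sigma\mathcal Iq_h=(1-x)P_h^*q_h+\tfrac12(1-x)q_h^2+h\mathcal Dq_h-\tfrac12\omega^2(m_h-1), \tag{S6}
$$

where $1$ stands for Lebesgue measure. Different scales are related by

$$
q_{h/2}(2\sigma,x,\omega)=\tfrac12\,q_h(\sigma,x,2\omega). \tag{S7}
$$

We measure $q_h$ near the two points $(x,\omega)=(0,1)$ and $(0,2)$. Let $Y_r$ be the Banach algebra of pairs of series $\phi^{(l)}=\sum_{j,n\ge0}\phi^{(l)}_{jn}x^j(\omega-l)^n$, $l=1,2$, with norm

$$
\|\phi\|_r=\sum_{l,j,n}|\phi^{(l)}_{jn}|\,r^{j+n}.
$$

Fix $\rho=1/64$ and $R=16\rho$. A holomorphic function on $\mathcal U$ defines an element of $Y_R$ through its two Taylor series. Locally uniform convergence implies convergence in $Y_R$.

## III. Initial smallness of the deviation

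We use Krein's uniqueness theorem for strings [15], in the following form. Let $\mathfrak m:[0,\infty)\to[0,\infty]$ be nondecreasing and right-continuous, with $\mathfrak m(0^-)=0$ and $L=\sup\{\sigma:\mathfrak m(\sigma)<\infty\}>0$. For $\zeta>0$, let $\varphi$ and $\psi$ be the solutions on $[0,L)$ of

$$
\varphi(\sigma)=1+\zeta^2\!\int_{[0,\sigma]}\!(\sigma-t)\varphi(t)\,d\mathfrak m(t),\qquad
\psi(\sigma)=\sigma+\zeta^2\!\int_{[0,\sigma]}\!(\sigma-t)\psi(t)\,d\mathfrak m(t).
$$

*Then the function $\zeta\mapsto\lim_{\sigma\uparrow L}\psi(\sigma)/\varphi(\sigma)$ determines $\mathfrak m$.* For $\mathfrak m(\sigma)=\sigma$ this function is $1/\zeta$. Combining the theorem with a scaling limit follows Kasahara [16].

**Lemma 2.** *For every fixed $\ell$, $\ \sup_{0\le\sigma\le\ell}\|q_h(\sigma)\|_R\to0$ as $h\to0$.*

*Proof.* Fix a real $\omega=2\zeta>0$, and put $p_h(\sigma)=P_h(\sigma,0,\omega)\ge0$. By (S3), $\mathcal DP_h(\sigma,0,\omega)=\beta(\sigma)p_h(\sigma)$ with $\beta$ real and $|\beta|\le C(\omega)$. Set

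$$
y_h=\exp\Big(-\tfrac12\int_0^\sigma p_h\Big),\qquad y_h'=-\tfrac12p_hy_h,\qquad J=\exp\Big(-h\int_0^\sigma\beta\Big).
$$

At $x=0$, Eq. (S4) is a Riccati equation, which becomes

$$
J(\sigma)\,y_h'(\sigma)=y_h'(0)+\zeta^2\int_{[0,\sigma)}J\,y_h\,dm_h. \tag{S8}
$$

Here $J\to1$ locally uniformly, $y_h'(0)\to-\zeta$ by (S5), and $y_h'\le0$. Consequently $|y_h'|$ and $\int_{[0,\sigma)}y_h\,dm_h$ are bounded on bounded intervals, uniformly in $h$. Since $y_h$ is nonincreasing, $y_h(\sigma)\,m_h[0,\sigma)$ is bounded there too.

Take any sequence $h\to0$. By Helly's theorem, along a subsequence $m_h[0,\sigma)$ converges to some $\mathfrak m(\sigma)\in[0,\infty]$ at its continuity points. The length $L$ of this string is positive, because $y_h\ge1/2$ on a fixed interval.

For each $\zeta$, let $y$ be a locally uniform limit point of $y_h$ along this subsequence. Then $0\le y\le1$, and integrating (S8) shows that $y=\varphi-\zeta\psi$ on $[0,L)$.

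- If $L<\infty$, the bound on $y_hm_h[0,\sigma)$ gives $y=0$ beyond $L$. Thus $y(L)=0$, while $\varphi\ge1$.
- If $L=\infty$, then $\varphi\ge\zeta\psi\ge\zeta\sigma\to\infty$.

In both cases $\psi/\varphi=(1-y/\varphi)/\zeta\to1/\zeta$. Krein's theorem gives $\mathfrak m(\sigma)=\sigma$, and therefore $y=e^{-\zeta\sigma}$. These limits do not depend on the subsequence. By (S8), $p_h\to\omega$ uniformly on $[0,\ell]$.

By (S3), the functions $q_h(\sigma)$ with $\sigma\le\ell$ and $h$ small now form a normal family. Write $q_h=\sum_jq_{h,j}(\sigma,\omega)x^j$, with $\omega>0$ fixed. We have shown that $q_{h,0}\to0$ uniformly. For $j\ge1$ the measure does not enter the $x^j$ coefficient of (S6), so

$$
|\partial_\sigma q_{h,j}|\le C_j\big(|q_{h,0}|+\dots+|q_{h,j}|+h\big),\qquad q_{h,j}(0)=0 .
$$

Gronwall's inequality and induction give $q_{h,j}\to0$ uniformly on $[0,\ell]$. Any limit of a sequence $q_h(\sigma_h)$ with $h\to0$ and $\sigma_h\le\ell$ thus vanishes for all real $\omega>0$, and hence identically. ∎

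## IV. The linearized equation

By (S5), the linear part of (S6) is, to leading order, multiplication by $M=\omega\sqrt{1-x}$. On the $l$th component of $Y_r$ with $r\le3\rho$,

$$
\|M-l\|\le r+(2+r)\big(1-\sqrt{1-r}\big)\le4r<\tfrac14. \tag{S9}
$$

Define two bounded functionals,

$$
\Lambda_0\phi=\phi(0,2)+8\,\partial_x\phi(0,1)-4\phi(0,1),\qquad
\Gamma\phi=\phi(0,1)-2\,\partial_x\phi(0,1).
$$

**Lemma 3.** *There are absolute constants $\delta_0,C>0$ with the following property. Let $\mathcal E$ be a linear operator of norm at most $\delta\le\delta_0$ on each of $Y_\rho$, $Y_{2\rho}$ and $Y_{3\rho}$.*

*(a) There is a bounded functional $\Lambda$ on $Y_\rho$ with*

$$
\Lambda(M+\mathcal E)=2\Lambda\mathcal I,\qquad \Lambda(\omega^2)=0,\qquad \|\Lambda-\Lambda_0\|\le C\delta .
$$

*(b) For all $\xi\in\mathbb R$, $\nu\in\mathbb C$ and $\phi\in Y_{3\rho}$,*

$$
\|\phi\|_{2\rho}\le C\Big(|\Gamma\phi|+\big\|\big(M+\mathcal E-(1+i\xi)\mathcal I\big)\phi-\nu\omega^2\big\|_{3\rho}\Big).
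$$

*Proof.* (a) Split $\phi$ into its $x^0$ term, its $x^1$ term and a multiple of $x^2$. The operator $A=M-2\mathcal I$ is triangular for this splitting.

Its first two diagonal blocks are multiplication by $\omega-2$ and by $\omega-1$. Each is injective, with closed range of codimension one. The third block is invertible by (S9), because $l-2/(j+1)\ge1/3$ for $j\ge2$. So $A$ is injective, with closed range of codimension two.

For $F=A\phi$ one computes

$$
F(0,2)=0,\qquad F(0,1)=-\phi(0,1),\qquad \partial_xF(0,1)=-\tfrac12\phi(0,1).
$$

The map $F\mapsto(F(0,2),\Lambda_0F)$ therefore vanishes on the range of $A$. It sends $\omega^2$ to $(4,0)$ and $1$ to $(1,-3)$. It follows that

$$
(\phi,\nu,w)\mapsto A\phi+\nu\omega^2-w/3
$$

is an isomorphism from $Y_\rho\oplus\mathbb C^2$ onto $Y_\rho$, and the last component of its inverse is $\Lambda_0$. For small $\delta$ it remains an isomorphism when $A$ is replaced by $A+\mathcal E$, and the inverse changes by $O(\delta)$. Take for $\Lambda$ the last component of the new inverse.

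(b) Choose $r\in\{2\rho,3\rho\}$ with $\big||\xi|-r\big|\ge\rho/2$. Put

$$
F=\big(M-(1+i\xi)\mathcal I\big)\phi-\nu\omega^2,\qquad B=|\Gamma\phi|+\|F\|_r ,
$$

and let $a=\phi(0,1)$, $b=\partial_x\phi(0,1)$. Then

$$
-2\,\partial_xF(0,1)=\Gamma\phi+(1+i\xi)b,\qquad a=\Gamma\phi+2b,\qquad F(0,1)=-i\xi a-\nu .
$$

These give $|a|+|b|\le CB$ and $|\nu|\le C(1+|\xi|)B$.

The $x^0$ terms satisfy $(\omega-1-i\xi)\phi_0=F_0+\nu\omega^2$. On the $l$th component, multiplication by $\omega-l$ is $r$ times an isometry. Multiplication by $\omega-1-i\xi$ is therefore bounded below by $\big||\xi|-r\big|$ for $l=1$, and by $\sqrt{1+\xi^2}-r$ for $l=2$. Both bounds are at least $(1+|\xi|)/C$, so $\|\phi_0\|_r\le CB$.

The remaining terms satisfy

$$
\big(M-(1+i\xi)\mathcal I\big)(\phi-\phi_0)=F-F_0-(M-\omega)\phi_0 .
$$

Since $|l-(1+i\xi)/(j+1)|\ge1/2$ for $j\ge1$, Eq. (S9) gives $\|\phi\|_r\le CB$. Finally, $\|F\|_r\le\|F+\mathcal E\phi\|_r+\delta\|\phi\|_r$, and the last term can be absorbed for small $\delta$. ∎

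## V. A quadratic obstruction

The functional $\Lambda$ eliminates the unknown measure from (S6), and the quadratic term that remains has a sign at leading order. This idea comes from the quadratic obstructions of control theory; see Beauchard and Marbach [17]. In this section and the next, constants $C$ depend only on $\kappa$ and $d$.

**Lemma 4.** *There are $\eta,\gamma,h_*\in(0,1]$, depending only on $\kappa$ and $d$, with the following property. If $h\le h_*$, $2\le\ell\le\gamma/h$ and $\|q_h(\sigma)\|_R\le\eta$ on $[0,\ell]$, then*

$$
\mathcal N\equiv\Big(\int_0^\ell e^{-2\sigma}\|q_h(\sigma)\|_\rho^2\,d\sigma\Big)^{1/2}\le Ce^{-\ell}. \tag{S10}
$$

*Proof.* Write $q=q_h$. Let $\Pi$ keep the Taylor terms of total degree at most $2\ell$, and define the time-independent operator

$$
\mathcal E=(1-x)P_h^*-M+h\mathcal D\Pi .
$$

For $\rho\le r\le R$, the operator $\mathcal D$ increases the $Y_r$ norm of a monomial of degree $n$ by a factor at most $C(n+1)$. Together with (S5), this shows that $\mathcal E$ satisfies the hypothesis of Lemma 3 for any prescribed $\delta\le\delta_0$, once $h_*$ and $\gamma$ are small. Equation (S6) reads

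$$
\partial_\sigma\mathcal Iq=(M+\mathcal E)q+S-\tfrac12\omega^2(m_h-1),\qquad S=\tfrac12(1-x)q^2+h\mathcal D(1-\Pi)q. \tag{S11}
$$

The last term of $S$ has $Y_{4\rho}$ norm at most $C\sup_{n>2\ell}(n+1)4^{-n}\le Ce^{-2\ell}$. The Cauchy–Schwarz inequality gives $\|q\|_{4\rho}^2\le\|q\|_\rho\|q\|_R$. Hence

$$
\|S\|_{4\rho}\le C\big(\eta\|q\|_\rho+e^{-2\ell}\big). \tag{S12}
$$

The quantity $\Gamma q$ is real. Let $\mathcal N_0^2=\int_0^\ell e^{-2\sigma}(\Gamma q)^2d\sigma$.

*Step 1: $\mathcal N_0$ controls $\mathcal N$.* Let $\chi$ equal $1$ for $\sigma\le\ell-1$, vanish for $\sigma\ge\ell$, and be linear in between. Put $\phi=\chi e^{-\sigma}q$, extended by zero to $\sigma<0$. Because $q(0)=0$, we have on the whole line

$$
(\partial_\sigma+1)\mathcal I\phi=(M+\mathcal E)\phi+F+\omega^2\nu .
$$

Here $\nu$ is a finite scalar measure, and $F=e^{-\sigma}(\chi S+\chi'\mathcal Iq)$ on $[0,\ell]$ and zero elsewhere. Take the Fourier transform in $\sigma$ and apply Lemma 3(b) at each frequency.

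To return to the time domain, use the Hilbert norms $|\phi|_r^2=\sum|\phi_{jn}^{(l)}|^2r^{2(j+n)}$. They satisfy $|\phi|_r\le\|\phi\|_r\le C(r,r')|\phi|_{r'}$ for $r<r'$. Thus $|\hat\phi|_{2\rho}\le C(|\Gamma\hat\phi|+|\hat F|_{4\rho})$, and Plancherel's theorem gives

$$
\int\|\phi\|_\rho^2\,d\sigma\le C\int\big(|\Gamma\phi|^2+\|F\|_{4\rho}^2\big)\,d\sigma .
$$

The interval $[\ell-1,\ell]$ contributes $O(e^{-\ell})$ to $\mathcal N$. With (S12), we obtain

$$
\mathcal N\le C\big(\mathcal N_0+\eta\mathcal N+e^{-\ell}\big). \tag{S13}
$$

*Step 2: $\mathcal N_0$ is small.* Put $W=\Lambda\mathcal Iq$. By (S11) and Lemma 3(a), $W$ is absolutely continuous and

$$
W'=2W+\Lambda S,\qquad W(0)=0,\qquad |W(\ell)|\le C .
$$

Integrating over $[0,\ell]$ gives

$$
\Big|\int_0^\ell e^{-2\sigma}\Lambda S\,d\sigma\Big|\le Ce^{-2\ell}. \tag{S14}
$$

Integrating over $[\sigma,\ell]$ gives

$$
e^{-\sigma}W(\sigma)=e^{\sigma-2\ell}W(\ell)-\int_\sigma^\ell e^{-(t-\sigma)}\,e^{-t}\Lambda S(t)\,dt .
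$$

Let $W_0=\Lambda_0\mathcal Iq$. By Young's convolution inequality, (S12) and $\|\Lambda-\Lambda_0\|\le C\delta$,

$$
\|e^{-\sigma}W_0\|_{L^2(0,\ell)}\le C\big(e^{-\ell}+(\eta+\delta)\mathcal N\big). \tag{S15}
$$

At fixed $\sigma$, let $a$ and $b$ be the values of $q$ and $\partial_xq$ at $(x,\omega)=(0,1)$. By the definition of $W_0$, the value of $q$ at $(0,2)$ is $W_0+4(a-b)$. We obtain the key identity

$$
\begin{aligned}
\Lambda_0\big[\tfrac12(1-x)q^2\big]&=\tfrac12\big(W_0+4(a-b)\big)^2+8ab-6a^2\\
&=2(a-2b)^2+W_0\big(\tfrac12W_0+4(a-b)\big).
\end{aligned}
$$

Since $a-2b=\Gamma q$, it follows that

$$
\Lambda S=2(\Gamma q)^2+O\big(|W_0|\,\|q\|_\rho+\delta\|q\|_\rho^2+e^{-2\ell}\big).
$$

Inserting this in (S14) and using (S15) yields

$$
\mathcal N_0^2\le C\big(e^{-2\ell}+e^{-\ell}\mathcal N+(\eta+\delta)\mathcal N^2\big).
$$

By (S13), $\mathcal N^2$ obeys a bound of the same form, with $C$ independent of $\eta$ and $\delta$. Choose $\eta$ and $\delta$ so that $C(\eta+\delta)\le1/2$, and then choose $h_*$ and $\gamma$ accordingly. This proves (S10). ∎

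## VI. Proof of Theorem 1

### A. Passing from $h$ to $h/2$

Assume the hypotheses of Lemma 4, and write $q=q_h$. Extend $q$ and $m_h[0,\sigma)$ by zero to $\sigma<0$. By (S6), the function $\mathcal Iq+\frac12\omega^2m_h[0,\sigma)$ is $C$-Lipschitz from $(-\infty,\ell]$ to $Y_\rho$. This has two consequences:

- $a(\sigma)=q(\sigma,0,1)$ is a $C$-Lipschitz function minus a nondecreasing one.
- $\mathcal Iq-a\,\omega^2$ is $C$-Lipschitz.

Both functions are bounded by $C$. If either has norm $\epsilon$ at a point $\sigma\le\ell-1$, its norm is at least $\epsilon/2$ on an adjacent interval of length $\epsilon/C\le1$. For $a$, take the interval on the left if $a(\sigma)>0$, and on the right otherwise. With (S10), this gives

$$
\|\mathcal Iq(\sigma)\|_\rho^3\le C\int_{\sigma-1}^{\sigma+1}\|q(t)\|_\rho^2\,dt\le Ce^{-2(\ell-\sigma)},\qquad 0\le\sigma\le\ell-1. \tag{S16}
$$

Next, $P_h^*(0,1)$ and $P_h(\sigma,0,1)\le P_h^*(0,1)+\eta$ are bounded by $C$. By (S3) and Montel's theorem, $q(\sigma)$ lies in a compact set of holomorphic functions on $\mathcal U$ that depends only on $\kappa$ and $d$. On this set, $\|\mathcal I\,\cdot\|_\rho$ is continuous and vanishes only at the zero function. Hence there is $\epsilon_*>0$ such that, on this set,

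$$
\|\mathcal I\phi\|_\rho\le\epsilon_*\quad\Longrightarrow\quad\big\|\tfrac12\phi(x,2\omega)\big\|_R\le\eta .
$$

Combine this with (S16) and (S7). There is $\ell_*\ge2$, depending only on $\kappa$ and $d$, such that for $h\le h_*$ and $\ell_*\le\ell\le\gamma/h$,

$$
\sup_{[0,\ell]}\|q_h\|_R\le\eta\quad\Longrightarrow\quad\sup_{[0,\,2(\ell-\ell_*)]}\|q_{h/2}\|_R\le\eta. \tag{S17}
$$

### B. The kernels agree near $s=0$

By Lemma 2, choose $h_0\le\min\{h_*,\gamma/(4\ell_*)\}$ such that $\|q_{h_0}\|_R\le\eta$ on $[0,4\ell_*]$. Set

$$
h_n=2^{-n}h_0,\qquad \ell_n=2\ell_*(2^n+1).
$$

Then $\ell_0=4\ell_*$, $\ell_{n+1}=2(\ell_n-\ell_*)$ and $2\ell_*h_0<h_n\ell_n\le\gamma$. By (S17) and induction, the hypotheses of Lemma 4 hold for every pair $(h_n,\ell_n)$.

Evaluate (S6) at $(x,\omega)=(0,1)$ and integrate. For $\sigma\le\ell_n$, the Cauchy–Schwarz inequality and (S10) give

$$
\big|m_{h_n}[0,\sigma)-\sigma\big|\le2\eta+C\int_0^{\ell_n}\|q_{h_n}(t)\|_\rho\,dt\le2\eta+Ce^{\ell_n}\mathcal N\le C .
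$$

In the original time variable, $|m[0,s)-s|\le Ch_n$ for all $s\le\ell_*h_0/2$. Letting $n\to\infty$, we conclude that (S1) implies $f=g$ on an interval $[0,s_0)$ with $s_0>0$.

### C. The kernels agree everywhere

Let $s_1$ be the supremum of all such $s_0$, and suppose that $s_1<\infty$. On $[0,s_1)$, both $u$ and $u_g$ solve (S2) with the density of $g$.

The $z^j$ coefficients of $u-u_g$ are polynomials in $c$ of degree at most $j$. They obey a triangular homogeneous system of linear ordinary differential equations, with zero initial data. They therefore vanish on $[0,s_1)$, and also at $s_1$ by left-continuity.

Consider the shifted measure $e^{\kappa s_1}f(s_1+ds)$ on $[0,\infty)$. Its generating function at $s=0$ is

$$
u(s_1,c,ze^{\kappa s_1})=u_g(s_1,c,ze^{\kappa s_1})=u_g(0,c,z).
$$

It thus satisfies (S1), and by part B it equals $g$ near $0$. This contradicts the definition of $s_1$. Hence $f=g$. ∎

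## VII. Approximate protocols

We prove Theorem 4. Let $t_n$, $v_n$, $f_n$ and $K_n$ be the duration, final variance, kernel and integrated stiffness of the $n$th protocol. By (3), for $s>t_n$ the kernel has density $A_ne^{-\kappa_is}$, where

$$
A_n=\lambda_i\,e^{\kappa_it_n-K_n(t_n)}\le\kappa_i\,e^{\kappa_it_n}|f_n| .
$$

Put $B_n=1+\sqrt{v_n}+|f_n|$. The bound on $A_n$ makes the measures $f_n/B_n$ tight. Along a subsequence,

$$
1/B_n\to b,\qquad v_n/B_n^2\to v_\infty,\qquad f_n/B_n\to f_\infty\ \text{weakly},
$$

with $b+\sqrt{v_\infty}+|f_\infty|=1$.

Realize all final positions by (2), with the same $\mathbf Z$ and $\mathbf n$. The paths of $\mathbf n$ are bounded and continuous, so the positions divided by $B_n$ converge almost surely to $\sqrt{v_\infty}\,\mathbf Z+\mathbf X_{f_\infty}$.

If $b=0$, this limit must vanish, because the final laws are tight. But its mean square is

$$
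v_\infty d+\iint e^{-(d-1)|s-s'|}f_\infty(ds)\,f_\infty(ds')>0 .
$$

Thus $b>0$, and $v_n$ and $f_n$ themselves converge along the subsequence. Their limits produce the law $\pi(\kappa_f,\lambda_f)$, so by Theorem 1 they are $1/\kappa_f$ and $\lambda_fe^{-\kappa_fs}ds$. Comparing the kernels on $s>T$ gives

$$
\kappa_f=\kappa_i\equiv\kappa_0,\qquad \lambda_i\,e^{\kappa_0t_n-K_n(t_n)}\to\lambda_f,\qquad v_n\to1/\kappa_0. \tag{S18}
$$

The variance equation can be written $\kappa=1/v-\dot v/(2v)$. It implies $K_n(t_n)\ge-\frac12\ln(\kappa_0v_n)\to0$. Hence $\lambda_f\le\lambda_ie^{\kappa_0T}$.

Finally, assume (7) and $\lambda_f\neq\lambda_i$. Then $T>0$ by (S18). Extend each stiffness by $\kappa_0$ to $[0,T+1]$, and take a weak-* limit $\kappa$ in $L^\infty$ along a further subsequence. This limit obeys (7), and $K_n\to K$ uniformly. The variances

$$
v(t)=e^{-2K(t)}\Big(\frac1{\kappa_0}+2\int_0^te^{2K(t')}dt'\Big)
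$$

then converge uniformly as well. By (S18), $v(T)=1/\kappa_0$ and $\lambda_ie^{\kappa_0T-K(T)}=\lambda_f$.

Together with $\lambda(t)=\lambda_ie^{\kappa_0t-K(t)}$, the limiting stiffness is therefore an exact protocol of duration $T$. Theorem 3 gives $T\ge t_{\min}$. ∎

## References

[1] I. Buttinoni, G. Volpe, F. Kümmel, G. Volpe and C. Bechinger, J. Phys.: Condens. Matter **24**, 284129 (2012).

[2] S. C. Takatori, R. De Dier, J. Vermant and J. F. Brady, Nat. Commun. **7**, 10694 (2016).

[3] D. Guéry-Odelin, C. Jarzynski, C. A. Plata, A. Prados and E. Trizac, Rep. Prog. Phys. **86**, 035902 (2023).

[4] M. Baldovin, D. Guéry-Odelin and E. Trizac, *Control of Active Brownian Particles: An exact solution*, Phys. Rev. Lett. **131**, 118302 (2023); arXiv:2212.06651.

[5] K. Malakar, A. Das, A. Kundu, K. V. Kumar and A. Dhar, Phys. Rev. E **101**, 022610 (2020).

[6] A. G. Frim and M. R. DeWeese, *Shortcut engineering of active matter: run-and-tumble particles*, arXiv:2304.06023.

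[7] C. Casert and S. Whitelam, *Learning protocols for the fast and efficient control of active matter*, arXiv:2402.18823.

[8] M. Baldovin and A. Manacorda, *Control protocols for harmonically confined run-and-tumble particles*, arXiv:2602.04560.

[9] K. S. Olsen and H. Löwen, *Self-propulsion protocols for swift non-equilibrium state transitions and enhanced cooling in active systems*, arXiv:2604.19252.

[10] L. K. Davis, *Optimal multiparameter control of trapped active matter*, arXiv:2603.16778.

[11] G. Cheng, Z. C. Tu and G. Li, *Shortcuts to state transitions for active matter*, arXiv:2604.05585.

[12] E. H. Lieb and A. D. Sokal, Commun. Math. Phys. **80**, 153 (1981).

[13] Y. Kozitsky, *The Lee-Yang property of isotropic vector ferromagnets and lattice fields*, arXiv:2603.18675.

[14] *Lee–Yang circle theorem for the $O(D)$ model*, arXiv:2612.44175; *A multicomponent Lee-Yang theorem*, arXiv:2612.50609.

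[15] S. Kotani and S. Watanabe, *Krein's spectral theory of strings and generalized diffusion processes*, in Lecture Notes in Mathematics **923** (Springer, 1982), p. 235.

[16] Y. Kasahara, Japan. J. Math. **1**, 67 (1975).

[17] K. Beauchard and F. Marbach, *Quadratic obstructions to small-time local controllability for scalar-input differential systems*, arXiv:1705.07991.
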